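\documentclass[aps,pre]{revtex4}
\usepackage{bm,amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\X}{{\bf X}}
\newcommand{\Y}{{\bf Y}}
\newcommand{\V}{{\bf V}}
\newcommand{\B}{{\bf B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eop}{\hfill$\square$\medskip}

\begin{document}

\title{One node identifies a generic nonlinear Langevin network with delayed, asymptotically additive inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Transfer entropy estimates a delay by comparing a source with a target, but most nodes of a real network are not recorded. We ask what the probability law of a single node determines. We consider finite stationary networks with nondegenerate, possibly correlated, additive white noises. The drifts are smooth and Lipschitz, and split into a local term and an input term when the local variable is large. A network is called admissible if every node has a path to the recorded one, the delays are positive and nonresonant, and the drifts obey two explicit generic conditions. We prove that two admissible networks with the same law at the recorded node have the same size, graph, drifts and noise correlations, up to labels, signs and offsets. Their delays differ only by a resetting of clocks. Within this class, the delay of a link is determined if and only if its ends are joined by a chain of noise correlations. If all nodes are so joined, every transfer entropy in the network is determined. No rate of estimation is claimed.
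\end{abstract}

\maketitle

\section{Introduction}

Signals in gene circuits and neural tissue take time to travel, and one would like to know which links exist and what delay each of them carries. A widely used method is to scan the transfer entropy (TE)~\cite{S2000} between two recorded variables over a lag or a prediction horizon and to look for a maximum~\cite{PR2011,W2013}. Its reliability has been questioned~\cite{C2017}.

Rosinberg, Tarjus and Munakata~\cite{RTM2018}, correcting a calculation of Barnett and Seth~\cite{BS2017}, tested this method on two linear Langevin equations with a delayed coupling and correlated noises. They left multivariate systems, and several delays acting in both directions, for future work. Their formulas also show that the power spectrum of the target {\it alone} depends on the delay precisely when the two noises are correlated. This suggests a question that comes before the choice of any particular measure. How much of a delayed network, its unrecorded part included, is determined by the statistics of one node?

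The known answers concern other situations. There are results on delay estimation for observed scalar equations~\cite{KK2000,K2025}, on identifiability of delayed dynamics~\cite{BDS2026}, on the bias caused by hidden nodes~\cite{CT2019}, and on linear systems with latent variables~\cite{GS2026}. In the linear Gaussian case only the spectrum can be measured, and it has many realizations~\cite{LP2015}. Takens' theorem reconstructs a generic deterministic system from one signal~\cite{T1981,A1981,SYC1991}, but its stochastic version requires the realization of the noise to be known~\cite{SBDH2003}. Identifiability theorems for hidden Markov models assume finitely many states~\cite{P1969}, or a measurement noise that does not act on the hidden dynamics~\cite{GLL2020}. Those for neural networks assume a deterministic response to chosen inputs~\cite{AS1993,F1994}. We know of no result that recovers an unknown number of unrecorded nonlinear nodes, each with its own noise and with feedback from the recorded one.

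We prove such a result for the generic class of networks defined in Sec.~\ref{Sec:Setup}. Within this class, the law of one node determines the whole network, apart from changes of labels, signs, offsets and clocks that we describe exactly. The graph may contain any number of cycles, and the noises may be independent or correlated.

The obstacle is that the noise of the recorded node cannot be removed by deconvolution, since it spreads to the hidden nodes and comes back. We avoid it by reweighting the recorded trajectories so that they typically contain a pulse of duration $\delta$ and height $\delta^{-1/2}$. The area of the pulse tends to zero, so it has no lasting effect on the network. Its squared integral stays equal to one, so its probability still depends on the quadratic variation of the hidden input. This quantity can therefore be added to the record, at the level of joint laws. From it we recover the nodes that feed the recorded one, and then we repeat the argument.

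Section~\ref{Sec:Setup} defines the models and states the theorem. The pulse formula is derived in Sec.~\ref{Sec:Pulse} and the network is reconstructed in Sec.~\ref{Sec:Rec}. Section~\ref{Sec:Ill} illustrates the result and its limits on a bivariate system, and Sec.~\ref{Sec:Sum} is a summary. A short-time estimate and the proof of genericity are given in the Appendices.

\section{Setup}
\label{Sec:Setup}

\subsection{Class of models}

Take a directed graph on $\{1,\dots,N\}$ with at most one link $j\to i$ for each ordered pair; loops $i\to i$ are allowed. Each link has a delay $\tau_{ij}>0$. The $p_i$ inputs of node $i$ form the vector $\Y_i(t)=(X_j(t-\tau_{ij}))_{j\to i}$, and
\begin{align}
\label{EqDyn}
dX_i(t)=F_i\big(X_i(t),\Y_i(t)\big)\,dt+dW_i(t)\,,\qquad \langle dW_i\,dW_j\rangle=\rho_{ij}\,dt\,.
\end{align}
The covariance matrix $\bm\rho$ of the Brownian motion ${\bf W}$ is positive definite, and units are chosen so that $\rho_{ii}=1$. The drifts have the form
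\begin{align}
\label{EqDrift}
F_i(x,y)=g_i(x)+f_i(y)+r_i(x,y)\,,\qquad \lim_{|x|\to\infty}\sup_y|\nabla r_i(x,y)|=0\,.
\end{align}
The three functions are smooth, all their derivatives of order at least one are bounded, and $r_i$ is bounded. The case $r_i=0$ is the usual ``input minus decay'' form of gene and neural models. The term $r_i$ allows a nonadditive drift on any bounded range of $x$. A node with $p_i=0$ is called {\it autonomous}, and we then take $F_i=g_i$.

By a {\it network} we mean these data together with a stationary solution of Eq.~(\ref{EqDyn}) such that the increments of ${\bf W}$ after any time $t$ are independent of the past $\X^-(t)$, and $\langle e^{\mu|\X(0)|}\rangle<\infty$ for all $\mu$. Such a solution exists, for instance, when $g_i(x)=-a_ix$ with $a_i>0$ and the $f_i$ are bounded (cf.~\cite{IN1964}). Only $X_1$ is recorded.

We shall use three standard facts. First, the supremum of $|\X|$ over a bounded time interval has all exponential moments, by the integral form of Eq.~(\ref{EqDyn}) and Jensen's inequality. Second, any finite set of distinct samples $X_k(s)$ has a joint law equivalent to Lebesgue measure, by Girsanov's theorem~\cite{LS2001}. We refer to this as {\it full support}: an almost sure identity between continuous functions of samples holds identically. Third, with $\Delta_tX(s)=X(s+t)-X(s)$,
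\begin{align}
\label{EqCov}
\lim_{t\to0^+}t^{-1}\langle\Delta_tX_i(s)\,\Delta_tX_j(s')\rangle&=\rho_{ij}\,{\bf 1}_{s=s'}\,,\\
\label{EqMean}
\lim_{t\to0^+}t^{-1}\langle\Delta_tX_i(0)\,|\,X_i(0),\Y_i(0)\rangle&=F_i\big(X_i(0),\Y_i(0)\big)\,.
\end{align}

\subsection{Admissible networks}

For a smooth function $f$ on $\R^p$, define
\begin{align}
D_fQ=\nabla f\cdot\nabla Q\,,\qquad J_f(y)=\big(D_ff(y),D_f^2f(y),D_f^3f(y),\dots\big)\,.
\end{align}
The first entry of $J_f$ is $|\nabla f|^2$, the squared speed of the gradient flow of $f$. The other entries are its time derivatives along that flow. A network is {\it admissible} if the following conditions hold.
\begin{enumerate}
\item[(A1)] Every node has a directed path to node $1$.
\item[(A2)] For each node, the paths of one or two links that end there have distinct total delays, and no path of three links that ends there has the same total delay as a single link that ends there. Paths may repeat links.
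\item[(A3)] For each node with $p_i\ge1$, the map $J_{f_i}$ is injective outside a Lebesgue null set.
\item[(A4)] Two autonomous nodes that feed the same node do not both have affine drifts with the same slope.
\end{enumerate}
Condition (A1) only discards nodes that do not act on $X_1$. Condition (A2) removes finitely many hyperplanes from the space of delays, and (A4) excludes an obvious coincidence. Condition (A3) is the required nonlinearity. Appendix~\ref{App:Gen} proves that it is generic and that it holds for familiar couplings.

\begin{proposition}
\label{Prop}
The map $J_f$ is injective outside a null set in each of the following cases.

(i) $p=1$, $f$ is real analytic, and $f\circ\sigma-f$ is nonconstant for every reflection and every nonzero translation $\sigma$ of $\R$.

(ii) $f(y)=\sum_jw_j\tanh(\beta_jy_j+\theta_j)$, and the numbers $|w_j|\beta_j^2$ are nonzero and distinct.

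(iii) $f=f_0+e^{-|y|^2}P(y)$, for any given smooth $f_0$ and Lebesgue-almost every polynomial $P$ of degree at most $4p+5$.
\end{proposition}

\subsection{Main result}

Quantities that belong to a second network carry a tilde.

\begin{theorem}
\label{Thm}
Suppose that two networks are admissible and that the processes $X_1$ and $\tilde X_1$ have the same law. Then $\tilde N=N$, and the graphs coincide after the unrecorded nodes are relabeled. Moreover, there are signs $\epsilon_i=\pm1$, offsets $b_i$ and clock shifts $s_i$, with $\epsilon_1=1$ and $b_1=s_1=0$, such that
\begin{align}
\label{EqLaw}
\big(X_i(t)\big)_{i,t}&\ \text{has the same law as}\ \big(\epsilon_i\tilde X_i(t+s_i)+b_i\big)_{i,t}\,,\\
\label{EqF}
\epsilon_i\tilde F_i\big(x,(y_j)_j\big)&=F_i\big(\epsilon_ix+b_i,(\epsilon_jy_j+b_j)_j\big)\,,\qquad \tilde\rho_{ij}=\epsilon_i\epsilon_j\rho_{ij}\,,\\
\label{EqTau}
\tilde\tau_{ij}&=\tau_{ij}+s_i-s_j\,,\qquad s_i=s_j\ \text{whenever}\ \rho_{ij}\ne0\,.
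\end{align}
Conversely, every such transformation that keeps the delays positive gives a network with the same recorded process.
\end{theorem}

The freedom to shift the clocks of individual nodes is well known in deterministic delay networks~\cite{LPKY2013}. The theorem says that it is the only ambiguity in the delays, and that noise correlations restrict it.

Call {\it noise clusters} the connected components of the graph that joins $i$ and $j$ when $\rho_{ij}\neq0$. As in~\cite{RTM2018}, the finite-horizon TE is the conditional mutual information
\begin{align}
T_{j\to i}(h)=I\left[X_i(h):X_j^-(0)\,|\,X_i^-(0)\right]\,,
\end{align}
and the TE rate is its slope at $h=0$.

\begin{corollary}
\label{Cor}
Among admissible networks, and up to relabeling, the law of $X_1$ determines:

(a) the total delay around every cycle, and the difference between the total delays of any two paths with the same endpoints;

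(b) the delay $\tau_{ij}$ of a link, if and only if $i$ and $j$ are in the same noise cluster;

(c) the TE rate into any node from the rest of the network;

(d) all the functions $T_{j\to i}(h)$, if there is a single noise cluster.
\end{corollary}

\section{Short pulses}
\label{Sec:Pulse}

\subsection{The pulse formula}

An {\it observable} $P$ is a continuous function of finitely many samples $X_k(s)$, recorded or not, and $P(t)$ denotes its time translate. A {\it probe} is a vector
\begin{align}
\V(t)=\big(X_{k_a}(t-u_a)\big)_{a=1,\dots,p}
\end{align}
with two properties: the numbers $u_a$ and $u_a+\tau_{k_aj}$ (for $j\to k_a$) are all distinct, and no number $u_a+\tau_{k_aj}+\tau_{jl}$ (for $l\to j\to k_a$) equals one of the $u_b$. By (A2), both $X_i$ and $\Y_i$ are probes, and so are their time translates. For $\bm\lambda\in\R^p$ we set
\begin{align}
\Theta_a=\big|\nabla f_{k_a}\big(\Y_{k_a}(-u_a)\big)\big|^2\,,\qquad \Theta_{\bm\lambda}=\sum_a\lambda_a^2\,\Theta_a\,.
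\end{align}

Fix a smooth function $\kappa$ supported in $(0,1)$ with $\int\kappa^2=1$, and let $K(t)=\delta^{-1/2}\kappa(t/\delta)$. Then
\begin{align}
\label{EqK}
\int K^2=1\,,\qquad \int|K|=O(\delta^{1/2})\,,\qquad \int|\dot K|=O(\delta^{-1/2})\,.
\end{align}
The weight
\begin{align}
{\cal E}_\delta=\exp\Big[\int\dot K(t)\,\bm\lambda\cdot d\V(t)-\frac{|\bm\lambda|^2}{2}\int\dot K^2\,dt\Big]
\end{align}
is a functional of the path of $\V$ alone, as an integration by parts shows. It contains no parameter of the model.

\begin{lemma}
\label{LemPulse}
There are numbers $v_\delta$, bounded as $\delta\to0$, such that for every bounded observable $G$,
\begin{align}
\label{EqPulse1}
\langle G\,{\cal E}_\delta\rangle=e^{-v_\delta/2}\big\langle G\,e^{\Theta_{\bm\lambda}/2}\big\rangle+o(1)\,.
\end{align}
If $\V=X_i$ and $Q$ is a smooth function on $\R^{p_i}$ with bounded first and second derivatives, then also
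\begin{align}
\label{EqPulse2}
\Big\langle G\,{\cal E}_\delta\int\dot K(t)\,Q(\Y_i(t))\,dt\Big\rangle=e^{-v_\delta/2}\big\langle G\,e^{\Theta_{\lambda}/2}\,\lambda\,D_{f_i}Q(\Y_i(0))\big\rangle+o(1)\,.
\end{align}
\end{lemma}

It is essential that $G$ may depend on hidden nodes and on times {\it after} the pulse. This is what will allow the formula to be iterated.

{\it Proof.} Call the intervals $-u_a+(0,\delta)$ pulse windows, and the intervals $-u_a-\tau_{k_aj}+(0,\delta)$ input windows. For small $\delta$ they are all disjoint. Fix a time $t_*$ that precedes them. The symbols $O_P$ and $o_P$ denote orders in probability.

{\it Change of measure.} Inserting Eq.~(\ref{EqDyn}) writes ${\cal E}_\delta$ as a Cameron-Martin density times $e^{I(\X)}$, where
\begin{align}
I(\X)=\sum_a\lambda_a\int_0^\delta\dot K(t)\,F_{k_a}\big(V_a(t),\Y_{k_a}(t-u_a)\big)\,dt\,.
\end{align}
The density shifts $W_l(t)$ by $m_l(t)=\sum_a\lambda_a\rho_{lk_a}K(t+u_a)$. Let $\X^\delta$ be the solution driven by ${\bf W}+{\bf m}$ with the same history up to $t_*$. Then
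\begin{align}
\label{EqCM}
\langle\Psi(\X)\,{\cal E}_\delta\rangle=\big\langle\Psi(\X^\delta)\,e^{I(\X^\delta)}\big\rangle
\end{align}
for every functional $\Psi$ for which either side converges absolutely. Write $\X^\delta=\X+{\bf m}+{\bf e}$. Since the drifts are Lipschitz, Gronwall's inequality and Eq.~(\ref{EqK}) give $|{\bf e}|\le C\delta^{1/2}$ on bounded intervals, with a nonrandom $C$. For small $\delta$ the sample times of $G$ lie outside the open pulse windows. Hence $G(\X^\delta)\to G(\X)$.

We now evaluate the three parts of the $a$th term of $I(\X^\delta)$. We drop the index $k_a$ and write $\Y(t)$ for $\Y_{k_a}(t-u_a)$. Let $\omega$ be $\delta^{1/2}$ plus the largest oscillation of $\X$ over one window. By Brownian scaling and the exponential moments of $\sup|\X|$, each exponential moment of $\delta^{-1/2}\omega$ is bounded uniformly in $\delta$.

{\it Input term.} By the definition of a probe, ${\bf m}$ vanishes on the input window of a node $j\to k_a$, and also at the times that node $j$ reads during this window. Thus $\dot e_j=O(\delta^{1/2})$ there, and the increments of $X_j^\delta$ equal those of $W_j$ up to $O_P(\delta)$. We expand $f$ to first order, use $\int\dot K=0$ and Eq.~(\ref{EqK}), and integrate by parts. This gives
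\begin{align}
\label{EqInput}
\int\dot K\,f(\Y^\delta)\,dt=-\nabla f(\Y(0))\cdot\bm\zeta_a+O_P(\delta^{1/2})\,,\qquad \zeta_{aj}=\int K(t)\,dW_j(t-u_a-\tau_{k_aj})\,.
\end{align}
The same expansion holds with $Q$ in place of $f$.

{\it Local term.} On the pulse window, $dV_a^\delta=(\lambda_a\dot K+g+f+r)\,dt+dW$. It\^o's formula for a primitive $U$ of $g$ yields
\begin{align}
\lambda_a\int\dot K\,g(V_a^\delta)\,dt=\Big[U(V_a^\delta)\Big]_0^\delta-\int_0^\delta g\,dW-\int_0^\delta\Big[g\,(g+f+r)+\frac{g'}2\Big]dt\,,
\end{align}
where all functions are evaluated on the shifted solution. The boundary term tends to zero. Uniformly on the window, $g(V_a^\delta)-g(\lambda_aK)$ and $f+r$ are bounded by $C(1+\sup|\X|)$. Moreover $\int_0^\delta|g(\lambda_aK)|\,dt=O(\delta^{1/2})$. Therefore
\begin{align}
\label{EqLocal}
\lambda_a\int\dot K\,g(V_a^\delta)\,dt=-\eta_a-v_{a}+o_P(1)\,,\qquad \eta_a=\int_0^\delta g(\lambda_aK)\,dW\,,\qquad v_{a}=\int_0^\delta g(\lambda_aK)^2\,dt\,.
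\end{align}
The variable $\eta_a$ is a centered Gaussian with variance $v_a$, which is bounded by Eq.~(\ref{EqK}). We set $v_\delta=\sum_av_a$.

{\it Remainder.} We may assume $\lambda_a\ne0$. The function $\dot K\,r(\lambda_aK+V_a(0),\Y(0))$ is a total derivative whose integral vanishes. Subtracting it, we find
\begin{align}
\Big|\int\dot K\,r(V_a^\delta,\Y^\delta)\,dt\Big|\le C\,\delta^{-1/2}\omega\int_0^1|\dot\kappa(s)|\,\sup|\nabla r(x,y)|\,ds\,.
\end{align}
The supremum is taken over all $y$ and over all $x$ within a distance $C(1+\sup|\X|)$ of $\lambda_a\delta^{-1/2}\kappa(s)$. By Eq.~(\ref{EqDrift}), it tends to zero wherever $\kappa(s)\ne0$. Since $\dot\kappa=0$ almost everywhere on the set $\{\kappa=0\}$, dominated convergence shows that the remainder is $o_P(1)$.

{\it Averaging.} The same subtraction of a total derivative bounds each of the integrals involving $f$, $Q$, $g$ and $r$ by $C\delta^{-1/2}\omega$. The integrands on the right of Eq.~(\ref{EqCM}) are thus uniformly integrable, and the $o_P(1)$ terms may be dropped.

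The Gaussian variables $\zeta_{aj}$ and $\eta_a$ are independent because their windows are disjoint, and each $\zeta_{aj}$ has variance one. They are also independent of the $\sigma$-field generated by the history up to $t_*$ and the noise increments outside the windows. As $\delta$ decreases to zero, this $\sigma$-field increases to that of the whole process. By martingale convergence, we may replace the bounded variables $G$, $\nabla f(\Y(0))$ and $\nabla Q(\Y(0))$ by their conditional expectations given this $\sigma$-field, average over the Gaussians, and undo the replacement. The total error is $o(1)$. The Gaussian averages, for constant vectors ${\bf A}$ and ${\bf A}'$, are
\begin{align}
\langle e^{-\eta_a-v_a}\rangle=e^{-v_a/2}\,,\qquad \langle e^{-\lambda{\bf A}\cdot\bm\zeta}\rangle=e^{\lambda^2|{\bf A}|^2/2}\,,\qquad \langle-{\bf A}'\cdot\bm\zeta\;e^{-\lambda{\bf A}\cdot\bm\zeta}\rangle=\lambda\,{\bf A}\cdot{\bf A}'\,e^{\lambda^2|{\bf A}|^2/2}\,.
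\end{align}
Together with Eqs.~(\ref{EqInput}) and (\ref{EqLocal}), they give Eqs.~(\ref{EqPulse1}) and (\ref{EqPulse2}). \eop

\subsection{Adding hidden quantities to the record}

Consider two networks. A {\it matching} is a countable family of pairs of observables $(P_\alpha,\tilde P_\alpha)$ such that the processes ${\bf P}=(P_\alpha(t))_{\alpha,t}$ and $\tilde{\bf P}=(\tilde P_\alpha(t))_{\alpha,t}$ have the same law. We write $P\sim\tilde P$ for a pair in the family. The hypothesis of Theorem~\ref{Thm} is that $X_1(0)\sim\tilde X_1(0)$ is a matching.

Time translates and continuous functions of matched pairs can always be added, and an increasing union of matchings is a matching. We will enlarge a single matching one pair at a time, so that all joint laws are retained.

\begin{lemma}
\label{LemAdd}
(a) Suppose that a matching contains $\V\sim{\bf O}\tilde\V+{\bf b}$, where $\V$ and $\tilde\V$ are probes and ${\bf O}$ is an orthogonal matrix. For each $\bm\lambda$ there is a constant $c$ such that the pair $\Theta_{\bm\lambda}\sim\tilde\Theta_{{\bf O}^T\bm\lambda}+c$ can be added.

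(b) Suppose that it contains $X_i(0)\sim\epsilon\tilde X_{k}(s)+b$ and $Q(\Y_i(0))\sim\tilde Q(\tilde\Y_{k}(s))$, where $X_i$ and $\tilde X_k$ are probes, $\epsilon=\pm1$, and $Q$, $\tilde Q$ are as in Lemma~\ref{LemPulse}. Then the pair $D_{f_i}Q(\Y_i(0))\sim\epsilon D_{\tilde f_k}\tilde Q(\tilde\Y_k(s))$ can be added.
\end{lemma}

{\it Proof.} (a) Evaluated on ${\bf O}\tilde\V+{\bf b}$, the functional ${\cal E}_\delta$ is the weight of the probe $\tilde\V$ with amplitude ${\bf O}^T\bm\lambda$. Choose a sequence $\delta\to0$ along which $v_\delta\to v$ and $\tilde v_\delta\to\tilde v$, and set
\begin{align}
M=e^{(\Theta_{\bm\lambda}-v)/2}\,,\qquad \tilde M=e^{(\tilde\Theta_{{\bf O}^T\bm\lambda}-\tilde v)/2}\,.
\end{align}
We claim that, for all bounded measurable $\psi$ and all times $t_1,\dots,t_n$, not necessarily distinct,
\begin{align}
\label{EqMom}
\langle\psi({\bf P})\,M(t_1)\cdots M(t_n)\rangle=\langle\psi(\tilde{\bf P})\,\tilde M(t_1)\cdots\tilde M(t_n)\rangle\,.
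\end{align}
For $n=0$ this is the definition of a matching. Assume it for $n-1$. It is an equality of finite measures on path space, so it extends to integrable functionals. Apply it to $\psi$ times ${\cal E}_\delta$ translated to time $t_n$, where $\psi$ is bounded, continuous, and depends on finitely many values. Equation~(\ref{EqPulse1}) with $G=\psi({\bf P})M(t_1)\cdots M(t_{n-1})$ gives Eq.~(\ref{EqMom}) for these $\psi$, and hence for all $\psi$.

Since $M$ and $\tilde M$ are bounded, these mixed moments determine the joint laws. Thus $M\sim\tilde M$ can be added, and we take logarithms.

(b) First add $M\sim\tilde M$ as above, with $\lambda=1$ and ${\bf O}=\epsilon$. Then repeat the induction with Eq.~(\ref{EqPulse2}) in place of Eq.~(\ref{EqPulse1}), the measures now being signed. This adds the bounded pair $M\,D_{f_i}Q\sim\epsilon\tilde M\,D_{\tilde f_k}\tilde Q$. Finally, divide by the pair $M\sim\tilde M$. \eop

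\section{Reconstruction of the network}
\label{Sec:Rec}

Both networks are now admissible. Suppose that the matching contains a pair of nodes,
\begin{align}
\label{EqNode}
X_i(0)\sim\epsilon\tilde X_k(s)+b\,,\qquad\epsilon=\pm1\,.
\end{align}
We show that their inputs can be matched one to one in the same way. For brevity, let $\Y(t)=\Y_i(t)$, $\tilde\Y(t)=\tilde\Y_k(t+s)$, $f=f_i$ and $\tilde f=\tilde f_k$.

\subsection{The inputs up to a rotation}

Lemma~\ref{LemAdd}(a) adds the pair $|\nabla f|^2(\Y)\sim|\nabla\tilde f|^2(\tilde\Y)+c$. Repeated use of Lemma~\ref{LemAdd}(b) then adds $D_f^nf(\Y)\sim\epsilon^{n-1}D_{\tilde f}^n\tilde f(\tilde\Y)$ for every $n\ge2$. In short,
\begin{align}
J(\Y)\sim\tilde J(\tilde\Y)\,,
\end{align}
where $J=J_f$, and $\tilde J$ differs from $J_{\tilde f}$ by signs and one additive constant.

By (A3), $J$ and $\tilde J$ are injective on Borel sets $S$ and $\tilde S$ of full measure. (This is trivial for an autonomous node, whose input space is a point.) The images $J(S)$ and $\tilde J(\tilde S)$ are Borel, and so are the inverse maps~\cite{Ke1995}. Equality of laws implies that $\tilde J(\tilde\Y(t))\in J(S)$ almost surely, and likewise with the two networks exchanged. The maps
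\begin{align}
q=J^{-1}\circ\tilde J\,,\qquad\tilde q=\tilde J^{-1}\circ J
\end{align}
are therefore defined almost everywhere and are inverse to each other almost everywhere. Furthermore, $q(\tilde\Y)$ has the same finite-dimensional laws as $\Y$, jointly with the rest of the matching. The same holds for $\tilde q(\Y)$ and $\tilde\Y$. In particular, if one of the two nodes is autonomous then so is the other, and there is nothing more to prove.

Otherwise we use the fact that the short-time transition probabilities of a diffusion measure distance~\cite{V1967}. The version needed here is proved in Appendix~\ref{App:Short}.

\begin{lemma}
\label{LemLip}
Let $\Y$ and $\tilde\Y$ be probes of two networks. If $q$ is a Borel map and $q(\tilde\Y)$ has the same two-time laws as $\Y$, then $q$ agrees almost everywhere with a $1$-Lipschitz map.
\end{lemma}

Replace $q$ and $\tilde q$ by their Lipschitz versions. The identities $\tilde q(q(\tilde\Y))=\tilde\Y$ and $q(\tilde q(\Y))=\Y$ still hold almost surely, because the laws involved are absolutely continuous. By full support, the two maps are inverse to each other everywhere. Since neither increases distances, $q$ is an isometry of one Euclidean space onto the other. The two nodes thus have the same number of inputs, and we may add
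\begin{align}
\label{EqRot}
\Y\sim{\bf O}\tilde\Y+{\bf b}\,,\qquad{\bf O}\ \text{orthogonal}.
\end{align}

\subsection{Removing the rotation}

We must show that ${\bf O}$ is a signed permutation matrix.

\subsubsection{Inputs that are themselves driven}

Apply Lemma~\ref{LemAdd}(a) to the probes in Eq.~(\ref{EqRot}). Take for $\bm\lambda$, in turn, the $a$th basis vector, the $b$th basis vector, and their sum, with $a\ne b$. In the first network the third observable is the sum of the other two. The same relation must hold in the second network, which means that
\begin{align}
\sum_cO_{ac}O_{bc}\,\tilde\Theta_c\quad\text{is almost surely constant}.
\end{align}
By (A2), the $\tilde\Theta_c$ depend on disjoint sets of samples. By full support, each term of the sum is then constant.

Suppose that input $c$ is not autonomous. Then $\tilde\Theta_c$ is not constant, since a constant $|\nabla f|^2$ makes $J_f$ constant and contradicts (A3). Hence $O_{ac}O_{bc}=0$ for all $a\neq b$, and column $c$ has a single nonzero entry $O_{ac}=\pm1$. By orthogonality, this is also the only nonzero entry in row $a$. Thus $\Theta_a$ is matched with $\tilde\Theta_c$ plus a constant, and input $a$ is not autonomous either.

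The argument also applies with the two networks exchanged. Therefore ${\bf O}$ is the direct sum of a signed permutation of the driven inputs and an orthogonal map between the autonomous ones.

\subsubsection{Autonomous inputs}

Let $\V(t)=(X_{k_a}(t-u_a))_a$ collect the autonomous components of $\Y$, and let $\hat\V$ be the corresponding components of ${\bf O}\tilde\Y+{\bf b}$. In this paragraph ${\bf O}$ and ${\bf b}$ denote the autonomous blocks. The two processes have the same law and obey
\begin{align}
d\V={\bf g}(\V)\,dt+d\B\,,\qquad d\hat\V=\hat{\bf g}(\hat\V)\,dt+d\hat\B\,,\qquad\hat{\bf g}({\bf O}y+{\bf b})={\bf O}\tilde{\bf g}(y)\,,
\end{align}
where ${\bf g}$ and $\tilde{\bf g}$ act componentwise. The noises $\B$ and $\hat\B$ are centered Gaussian processes whose increments are correlated at finitely many lags. By Eq.~(\ref{EqCov}), these correlations are determined by the common law of $\V$ and $\hat\V$. The two noises thus have the same law.

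Because of the lagged correlations, we pass to innovations before comparing the drifts. Fix $a$. Let $\gamma_b$ be the coefficients of the regression of $dW_{k_a}$ on the $dW_{k_b}$ with $u_b<u_a$, and define the filter
\begin{align}
({\cal L}\B)(t)=B_a(t)-\sum_{b:\,u_b<u_a}\gamma_b\,B_b(t-u_a+u_b)\,.
\end{align}
The increments of ${\cal L}\B$ after time $0$ are uncorrelated with those of every $B_b$ before time $0$. For $u_b<u_a$ this follows from the choice of the $\gamma_b$, and for $u_b\ge u_a$ from the disjointness of the underlying time intervals. The same is true of ${\cal L}\hat\B$ and $\hat\B$, by equality of laws.

Since the nodes are autonomous, $\V^-(0)$ is a function of a remote history of the network and of the later increments of $\B$ up to time $0$. The same holds for $\hat\V$ and $\hat\B$. In each network, the future increments of the filtered noise are therefore independent of this past. Computing $\lim t^{-1}\langle\Delta_t{\cal L}\V(0)\,|\,\V^-(0)\rangle$ in both networks shows that ${\bf d}={\bf g}-\hat{\bf g}$ satisfies
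\begin{align}
d_a(\V(0))=\sum_{b:\,u_b<u_a}\gamma_b\,d_b\big(\V(u_b-u_a)\big)\quad\text{almost surely}.
\end{align}
The nodes $k_a$ are distinct, so the two sides involve disjoint sets of samples. By full support, $d_a$ is constant.

Differentiating the identity ${\bf g}({\bf O}y+{\bf b})={\bf O}\tilde{\bf g}(y)+\text{const}$ gives
\begin{align}
O_{ac}\,\big[g_a'\big(({\bf O}y+{\bf b})_a\big)-\tilde g_c'(y_c)\big]=0\,.
\end{align}
If a column had nonzero entries in two rows $a\ne b$, then $g_a'(x_a)=g_b'(x_b)$ for all $x_a$ and $x_b$. This contradicts (A4). Hence ${\bf O}$ is a signed permutation.

\subsection{Proof of the theorem and of its corollary}

We have shown that, given the pair (\ref{EqNode}), the inputs of $i$ can be matched one to one with those of $k$ through pairs of the same form. We start from node $1$ and treat each node once. By (A1), every node $i$ acquires a partner,
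\begin{align}
X_i(0)\sim\epsilon_i\tilde X_{\pi(i)}(s_i)+b_i\,.
\end{align}
If a node is reached twice, its two partners are almost surely equal. By full support they have the same node, time, sign and offset. If $\pi(i)=\pi(j)$, then $X_i(-s_i)$ is almost surely an affine function of $X_j(-s_j)$, so that $i=j$. The image of $\pi$ contains node $1$ and all inputs of its members. By (A1) for the second network, $\pi$ is onto. It is thus an isomorphism of graphs, and we relabel so that it is the identity. This proves Eq.~(\ref{EqLaw}).

For a link $j\to i$, the sample $X_j(-\tau_{ij})$ was matched with node $j$ of the second network at time $s_i-\tilde\tau_{ij}$. This time must equal $s_j-\tau_{ij}$, which is the first part of Eq.~(\ref{EqTau}). Next, Eqs.~(\ref{EqCov}) and (\ref{EqLaw}) give
\begin{align}
\rho_{ij}\,{\bf 1}_{u=0}=\epsilon_i\epsilon_j\,\tilde\rho_{ij}\,{\bf 1}_{u+s_j=s_i}\qquad\text{for all }u\,.
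\end{align}
This yields the second parts of Eqs.~(\ref{EqF}) and (\ref{EqTau}). The relation between the drifts follows from Eq.~(\ref{EqMean}) and full support.

For the converse, only the clock shifts need comment. The processes $X_i(t-s_i)$ solve Eq.~(\ref{EqDyn}) with delays $\tilde\tau_{ij}$ and noises $W_i(t-s_i)$. These noises form a Brownian motion with covariance $\bm\rho$, because $s$ is constant on noise clusters. Since the new delays are positive, the shifted solution up to time $t$ is a function of a remote history and of the shifted noise up to $t$. It is therefore independent of the later increments of that noise. This proves Theorem~\ref{Thm}. \eop

Parts (a) and (d) of Corollary~\ref{Cor}, and the ``if'' in (b), follow at once from Eqs.~(\ref{EqLaw}) and (\ref{EqTau}). If $i$ and $j$ lie in different clusters, one of these clusters does not contain node $1$. A small shift of its clock changes $\tau_{ij}$ and preserves admissibility, which completes (b).

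For (c), take $h$ smaller than all delays. Then $X_i(h)$ is a function of $X_i(0)$, of the path of $\Y_i$ on $[0,h]$, and of noise independent of the past. Hence
\begin{align}
I\left[X_i(h):\X^-(0)\,|\,X_i^-(0)\right]=I\left[X_i(h):(\Y_i(t))_{0\le t\le h}\,|\,X_i^-(0)\right]\,.
\end{align}
The right-hand side depends only on the law of $(X_i,\Y_i)$, which clock shifts do not change. \eop

\section{Illustration}
\label{Sec:Ill}

\subsection{Influence of $\rho$ and $\tau$}

Consider the bivariate system
\begin{align}
\label{EqBi}
\dot X_1(t)=-aX_1(t)+f\big(X_2(t-\tau)\big)+\xi_1(t)\,,\qquad\dot X_2(t)=g\big(X_2(t)\big)+\xi_2(t)\,,
\end{align}
with $a>0$ and unit white noises of correlation $\rho\in(-1,1)$. For $f(y)=cy$ and $g(y)=-by$, it is the model of~\cite{BS2017,RTM2018}. By Proposition~\ref{Prop}(i), it is admissible for $f(y)=cy+\varepsilon\tanh y$ with any $\varepsilon\ne0$ and any $\tau>0$.

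If $\rho\neq0$, the target alone then determines $\tau$, and it determines $f$, $g$ and $\rho$ up to the sign and offset of the source. It also determines the whole curve $T_{2\to1}(h)$, although the source is never measured. If $\rho=0$, the delay is lost but the TE rate is still determined. This agrees with the fact that the linear TE rate does not depend on $\tau$ when the noises are independent~\cite{BS2017,RTM2018}.

The presence of a delay is essential. Choose $f=2\rho g$ with $\rho\neq0$, for instance with $g(y)=-y-\tanh y$. The stationary diffusion $X_2$ is reversible. Its equation, read backward in time, shows that
\begin{align}
\dot X_2+g(X_2)=\xi_2+2g(X_2)
\end{align}
is again a unit white noise, as in the Brownian versions of Burke's theorem~\cite{OY2001}. Write $\xi_1=\rho\xi_2+\sqrt{1-\rho^2}\,\xi_\perp$, with $\xi_\perp$ independent of $X_2$. For $\tau=0$, the total forcing $2\rho g(X_2)+\xi_1$ is then a unit white noise too. The target is exactly an Ornstein-Uhlenbeck process, and not even the existence of the source can be seen. For every $\tau>0$, the same pair is admissible and is identified by Theorem~\ref{Thm}.

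\subsection{Limits of the result}

Both networks must be admissible. Take Eq.~(\ref{EqBi}) with $\rho=0$, choose $\tilde a>a$, and let $\mu=(\tilde a^2-a^2)^{1/2}$. Keep the source and replace the target by the two nodes
\begin{align}
\dot X_1(t)&=-\tilde aX_1(t)+f\big(X_2(t-\tau)\big)+\mu X_3(t-\tau/2)+\xi_1(t)\,,\nonumber\\
\dot X_3(t)&=-aX_3(t)+\frac{\tilde a-a}{\mu}\,f\big(X_2(t-\tau/2)\big)+\xi_3(t)\,,
\end{align}
with independent noises. The response of $X_1$ to $f(X_2(t-\tau))$ is still $1/(a-i\omega)$, and its noise spectrum is still $1/(a^2+\omega^2)$. The law of $X_1$ is therefore unchanged. The new network violates (A2) and (A3).

Condition (A4) cannot be omitted either. Two independent, identical Ornstein-Uhlenbeck sources that feed a single target can be replaced by rotated combinations of their delayed values.

Finally, the theorem is about laws. If $X_1$ is ergodic, one infinitely long record determines its law almost surely, and hence the admissible network up to the stated equivalence. The hidden trajectories themselves are not recovered. The weights ${\cal E}_\delta$ select rare paths and have a very large variance, so the proof is not an efficient algorithm.

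\section{Summary}
\label{Sec:Sum}

Can the delays of a noisy network be known when only one node is recorded? For admissible networks with drifts of the form (\ref{EqDrift}), we have given an exact answer. The law of that node determines the number of nodes, the graph, the nonlinear drifts and the noise correlations, up to labels, signs and offsets. It determines the delays up to one clock shift for each noise cluster that does not contain the recorded node. Delay and noise correlation, which together make the transfer entropy hard to compute in~\cite{RTM2018}, both help here. The delay separates a node's input from its own noise, and the correlations synchronize the clocks.

We have not treated equal or vanishing delays, multiplicative noise, or nodes that respond only to a weighted sum of several inputs, which violate (A3). The main open question is quantitative: how does the length of record needed to resolve a link grow with its distance from the recorded node?

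\appendix

\section{Proof of Lemma \ref{LemLip}}
\label{App:Short}

We first establish two estimates that hold for any probe $\Y$. For $\ell>0$,
\begin{align}
\label{EqUp}
\limsup_{t\to0}\,2t\ln\mathbb P\big(|\Y(t)-\Y(0)|\ge\ell\big)\le-\ell^2\,.
\end{align}
For bounded Borel sets $A_0$ and $A_1$ of positive measure,
\begin{align}
\label{EqLow}
\liminf_{t\to0}\,2t\ln\mathbb P\big(\Y(0)\in A_0,\ \Y(t)\in A_1\big)\ge-\sup_{x\in A_0,\,y\in A_1}|x-y|^2\,.
\end{align}

For small $t$ the windows $-u_a+[0,t]$ are disjoint. Thus $\Y(t)-\Y(0)$ is a centered Gaussian vector with covariance $t{\bf I}$, plus a term bounded by $Ct(1+\sup|\X|)$. By the exponential moments, the probability that this term exceeds a given $\varepsilon$ is $O(e^{-\mu/t})$ for every $\mu$. This proves Eq.~(\ref{EqUp}).

For Eq.~(\ref{EqLow}), let $[t_*,t^*]$ contain all the windows in its interior. Let $\mathbb Q$ be the law under which $\X$ has its usual history up to $t_*$ and is afterwards a Brownian motion with covariance $\bm\rho$. Let $E$ be the event that $|\X|\le R$ on $[t_*-\max\tau_{ij},t^*]$. The drift is bounded on $E$. Girsanov's theorem and H\"older's inequality therefore give
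\begin{align}
\label{EqHolder}
\mathbb Q(A)\le C_{R,n}\,\mathbb P(A)^{1-1/n}
\end{align}
for every $n\ge2$ and every event $A\subset E$ that depends on the path up to $t^*$.

Under $\mathbb Q$, the increments over the windows and over the gaps between them are independent. Treat these intervals in chronological order. Prescribing $\Y(0)=x$ and $\Y(t)=y$ fixes one coordinate of the increment over each window and over the gap that precedes it. The windows contribute the density $(2\pi t)^{-p/2}e^{-|x-y|^2/2t}$. The gaps have lengths bounded below, so they contribute densities bounded below as long as the earlier path stays bounded.

Given a bounded value of the prescribed coordinate, each piece of path stays within a bounded distance of its starting point with probability at least $1/2$, uniformly in $t$. Indeed, it is the sum of a bounded ramp, a Brownian bridge, and a Brownian motion in the remaining directions. Hence, for $R$ large enough and some $c>0$,
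\begin{align}
\mathbb Q\big(E,\ \Y(0)\in A_0,\ \Y(t)\in A_1\big)\ge c\int_{A_0}\int_{A_1}e^{-|x-y|^2/2t}\,dy\,dx
\end{align}
for all small $t$. Equation~(\ref{EqLow}) follows from Eq.~(\ref{EqHolder}) by letting $t\to0$ and then $n\to\infty$.

Now let $x_0$ and $x_1$ be points of approximate continuity of $q$; almost every point has this property. The sets
\begin{align}
A_j=\{x:\ |x-x_j|<\varepsilon,\ |q(x)-q(x_j)|<\varepsilon\}
\end{align}
have positive measure. Equality of the two-time laws gives
\begin{align}
\mathbb P\big(\tilde\Y(0)\in A_0,\ \tilde\Y(t)\in A_1\big)\le\mathbb P\big(|\Y(t)-\Y(0)|\ge|q(x_0)-q(x_1)|-2\varepsilon\big)\,.
\end{align}
By Eqs.~(\ref{EqUp}) and (\ref{EqLow}), $|q(x_0)-q(x_1)|\le|x_0-x_1|+4\varepsilon$. Thus $q$ is $1$-Lipschitz on a set of full measure, and it extends from this set by continuity. \eop

\section{Proof of Proposition \ref{Prop}}
\label{App:Gen}

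Let $\phi_t$ be the gradient flow of $f$. If $f$ is analytic, then $J_f(y)$ determines the function $t\mapsto|\nabla f(\phi_ty)|^2$ near $t=0$.

(i) The critical points of $f$ are isolated. Suppose that $J_f(y)=J_f(z)$ and $f'(y)\ne0$. The orbits of $y$ and $z$ have the same nonzero speed at all small times. Hence $\phi_tz=\sigma(\phi_ty)$ for an isometry $\sigma$ of $\R$. The increments of $f$ along the two orbits also agree, so $f\circ\sigma-f$ is constant near $y$, and therefore everywhere. By hypothesis $\sigma$ is the identity, and $z=y$.

(ii) We use the complex singularities of the sigmoid, as in~\cite{F1994}. Along the flow, $x_j=\beta_jy_j+\theta_j$ obeys $\dot x_j=w_j\beta_j^2/\cosh^2x_j$. Thus
\begin{align}
2x_j+\sinh2x_j=4w_j\beta_j^2\,(t-t_j)\,,\qquad|\nabla f(\phi_ty)|^2=\sum_j\frac{w_j^2\beta_j^2}{\cosh^4x_j(t)}\,,
\end{align}
where the real number $t_j$ determines the initial value $y_j$.

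The function $1/\cosh$ is bounded away from its poles. So $x_j(t)$ continues analytically as long as it avoids the zeros of $\cosh$, and it can reach one only if $4w_j\beta_j^2(t-t_j)$ is an odd multiple of $i\pi$. Let $L_j=\pi/(4|w_j|\beta_j^2)$. The $j$th term of the sum is then analytic in the strip $|{\rm Im}\,t|<L_j$, and at every boundary point except $t_j\pm iL_j$. At these two points it diverges, as one sees by taking $x_j$ imaginary. Since the $L_j$ are distinct, the singularities of the sum nearest to the real axis give $t_j$ for the smallest $L_j$. We subtract the corresponding term and continue. This determines $y$.

(iii) We use the dimension count of the embedding theorems~\cite{T1981,A1981,SYC1991}. By induction, for $n\ge2$,
\begin{align}
\label{EqTri}
D_f^nf=2\,\nabla^nf[\nabla f,\dots,\nabla f]+\text{terms containing only derivatives of order less than }n\,.
\end{align}
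By Hermite interpolation, a polynomial $P$ of degree at most $4p+5$ can give the derivatives of $f$ up to order $2p+2$ arbitrary values at two distinct points.

Consider the open set of triples $(P,y,z)$ with $y\ne z$ and $\nabla f(y)\ne0$. By the triangular form of Eq.~(\ref{EqTri}), the $2p+1$ equations
\begin{align}
D_f^nf(y)=D_f^nf(z)\,,\qquad2\le n\le2p+2\,,
\end{align}
have linearly independent differentials with respect to $P$ on this set. Their solutions form a manifold whose dimension is one less than that of the space of polynomials. Its projection on that space has measure zero. For almost every $P$, the map $J_f$ is therefore injective on $\{\nabla f\ne0\}$.

Finally, for each $y$ the condition $\nabla f(y)=0$ confines $P$ to a proper affine subspace. By Fubini's theorem, the set $\{\nabla f=0\}$ is null for almost every $P$. \eop

\end{document}
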